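# Exponential Lower Bounds for Exact Branch-and-Cut with Few-Row Cuts and Variable Branching on Three-Module Capacitated Lot-Sizing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the size of branch-and-cut proofs of exact optimality for the multi-module capacitated lot-sizing problem (MCLS) in its standard mixed-binary formulation. For a fixed number $n$ of modules, dynamic programming solves MCLS in time polynomial in the number $T$ of periods. We ask: *Can branch-and-cut do the same, given the best possible choice of cuts and branchings?*

We allow split cuts of any rank. We also allow every cut that is valid for a fixed number of aggregated rows (with continuous slacks) together with the capacity and integrality constraints. For three modules, linear costs and polynomially bounded integer data, we prove two unconditional worst-case lower bounds. (a) The size is $2^{\Omega(T)}$ under variable branching, and $2^{\Omega(T/r)}$ if each disjunction involves at most $r$ setup variables. (b) The size is $2^{\Omega(\sqrt T)}$ under arbitrary disjunctions on the setup variables, if the cuts are derived without the branching constraints.

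Conversely, for fixed $n$ and $r\le\sqrt T$, every instance with nonnegative linear costs and integer capacities has a proof of size $2^{O((T/r)\log^2T)}$, so (a) is nearly tight. The lower bounds assume a zero gap tolerance, and no reformulation or symmetry reduction.

**Keywords:** multi-module capacitated lot-sizing; branch-and-cut; multi-row cuts; proof complexity; empty lattice simplices.

## 1 Introduction

Exact production planning relies on two methods. Dynamic programming (DP) exploits the structure of optimal plans. Branch-and-cut strengthens a linear relaxation and enumerates what remains. For the classical single-item models the two have advanced together, and polynomial algorithms have often been followed by families of cuts that solve the same problem.

Both methods have been developed for models with several machines or vehicles, called modules, of different capacities. Sanjeevi and Kianfar (2012) and Bansal and Kianfar (2015) derived cuts for the variant with integer multiples of each module. For binary multiples, Anonymous (n.d.) gave an $O(T^{2n+3})$ time DP algorithm. In the experiments of that paper, Gurobi left 21 of 50 instances with two or three modules unsolved after 2000 seconds, while the parallel DP needed less than three minutes for each.

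This raises the question of whether the difference could be removed by better cuts and better selection rules. We show that in the worst case it cannot, as long as each cut comes from boundedly many rows, branching is on single variables, and optimality must be proved exactly.

### 1.1 MCLS: Problem Definition

Given capacities $C_1,\dots,C_n$, demands $d_t$ and nonnegative linear costs, MCLS is

$$\text{Minimize}\quad \sum_{t=1}^T\Big(h_ts_t+\sum_{i=1}^n(p_t^ix_t^i+q_t^iy_t^i)\Big)\tag{1a}$$

$$\text{s.t.}\quad s_{t-1}+\sum_{i=1}^n x_t^i=d_t+s_t,\quad s_t\ge0\quad\text{for all }t,\tag{1b}$$

$$0\le x_t^i\le C_iy_t^i,\quad y_t^i\in\{0,1\}\quad\text{for all }t,i,\tag{1c}$$

with $s_0=0$. The variables $x$, $y$ and $s$ denote production, setups and inventory. We consider feasible instances and denote the optimal value by OPT. Let $P$ be the linear relaxation of (1), and let $X$ be the set of all $(x,y)$ satisfying (1c).

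### 1.2 Cuts and Branch-and-Cut Proofs

**Definition 1 ($k$-Dimensional Cut).** Let $Q\subseteq P$ be a polytope. A linear inequality is a *$k$-dimensional cut* for $Q$ if, for some linear map $\Pi$ into $\mathbb R^k$, it holds at every $(x,y,s)\in Q$ with $\Pi(x,y)\in\Pi(X)$.

Such a cut is valid for all feasible solutions in $Q$. We do not restrict its coefficients or the time needed to find it. The definition covers two broad classes.

*(A) Disjunctive cuts.* If $\Pi$ is an integer matrix acting on $y$, then $\Pi(X)\subseteq\mathbb Z^k$. Hence split cuts are 1-dimensional. These include Gomory mixed-integer, mixed-integer rounding (MIR) and lift-and-project cuts. Likewise, $k$-branch split cuts are $k$-dimensional.

*(B) All cuts from $k$ aggregated rows.* Let $\varrho$ be a vector of affine functions that are nonnegative on $Q$, such as inventories and slacks of earlier cuts. Suppose that $k$ equations $A(x,y)+A'\varrho=a_0$ hold on $Q$, and let $\alpha(x,y)+\alpha'\varrho\ge\alpha_0$ be valid for

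$$\{(x,y,\varrho):(x,y)\in X,\ \varrho\ge0,\ A(x,y)+A'\varrho=a_0\}.$$

Taking $\Pi=(A,\alpha)$ shows that this inequality is a $(k+1)$-dimensional cut. The class contains lifted cover and flow cover inequalities, and every facet of a $k$-row mixed-binary knapsack relaxation with continuous slacks.

**Definition 2 (Proof).** A *proof with $k$-dimensional cuts* is a finite rooted tree of polytopes with root $P$. Each inner node $Q$ is of one of two kinds.

- A *cut node* has one child, obtained by adding a $k$-dimensional cut for $Q$.
- A *branching node* has children $Q\cap\{y\in R_j\}$, where the $R_j$ are polyhedra whose union contains $\{0,1\}^{nT}$.

Every point of every leaf must have cost at least OPT. The *size* of the proof is its number of nodes.

**Definition 3 (Support and Global Cuts).** A proof has *support* $r$ if, at each branching node, the descriptions of the $R_j$ together involve at most $r$ variables. Its cuts are *global* if they all precede the first branching.

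Variable branching has support 1. A cut that is found deep in the tree, but derived without the branching constraints, can be moved to the root and regarded as global.

### 1.3 Contributions of This Paper

Fix $k\ge1$ and $n\ge3$.

(i) We construct instances on which every proof with $k$-dimensional cuts and support $r$ has size $2^{\Omega(T/r)}$ (Theorem 1). For variable branching, this matches complete enumeration up to a constant in the exponent. The instances use three modules, zero production costs and integer data of magnitude $O(T^3)$.

(ii) For unrestricted support and global $k$-dimensional cuts, we prove a lower bound of $2^{\Omega(\sqrt T)}$. If there are only polynomially many cuts, then $2^{\Omega(T/\log T)}$ leaves are needed in the worst case (Theorem 2).

(iii) For integer capacities and $r\le\sqrt T$, we show that the exponent in (i) is optimal up to a factor $O(\log^2T)$ (Theorem 3). The proofs that achieve this use only split branching and lift-and-project cuts.

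| Branching | Cuts | Worst-case size | Contributors |
|---|---|---|---|
| Any splits | None | $2^{\Omega(T)}$, already without capacities | Dey and Shah (2022) |
| Variables | $k$-dimensional | $2^{\Theta(T)}$ | This paper |
| Support $r\le\sqrt T$ | $k$-dimensional | $2^{\Omega(T/r)}$ and $2^{O((T/r)\log^2T)}$ | This paper |
| Any support | $k$-dimensional, global | $2^{\Omega(\sqrt T)}$ | This paper |
| Any splits | Lift-and-project | $2^{O(\sqrt T\log T)}$ | This paper |

Table 1: Size of exact proofs for lot-sizing. The last four rows assume fixed $k$, fixed $n\ge3$ and integer capacities.

**Remark 1.** Definition 2 excludes a positive gap tolerance, the implied integrality of the objective or of continuous variables, and branching on continuous variables. It also excludes new integer variables and the removal of optimal solutions by symmetry or dominance arguments. Our lower bounds say nothing about these techniques. We also prove no superpolynomial bound when unrestricted support is combined with non-global cuts.

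*Organization of the rest of the paper.* Section 2 reviews related work, and Section 3 constructs the instances. Sections 4 and 5 prove the lower and upper bounds, and Section 6 concludes.

## 2 Literature Review

*Algorithms for lot-sizing.* Florian and Klein (1971) solved the constant capacity problem in polynomial time, and Anonymous (n.d.) did so for every fixed number of modules. Mehiri et al. (2026) and Papadopoulos (2026) give faster algorithms for related models with few capacity levels or breakpoints.

*Cuts for lot-sizing.* Barany et al. (1984) described the convex hull of the uncapacitated problem. For one module and Wagner–Whitin costs, Pochet and Wolsey (1994) showed that a single family of inequalities suffices. These are mixing inequalities in the sense of Günlük and Pochet (2001), and Dash and Günlük (2009) derived each mixing inequality by polynomially many MIR cuts. That case therefore has polynomial-size proofs without branching. Our instances also have Wagner–Whitin costs, so the contrast is due to the additional modules.

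*Lower bounds without cuts.* Jeroslow (1974) used many interchangeable binary variables to defeat variable branching, a device that we adopt. Basu et al. (2022) extended his bound to sparse disjunctions. Dadush and Tiwari (2020) gave exponential bounds for general splits. The closest result to ours is that of Dey and Shah (2022), who proved that uncapacitated lot-sizing can require $2^{T/2-1}$ leaves under general split branching. Their trees contain no cuts, and the known cuts solve their instances.

*Lower bounds with cuts.* Pudlák (1997), Dash (2005, 2010) and Gläser and Pfetsch (2024) obtained strong lower bounds by interpolation. Their systems encode functions that are hard for monotone circuits, and their bounds do not concern lot-sizing. Dash and Dubey (2024) proved linear lower bounds on rank for generalizations of split cuts.

*Infinite rank.* Cook et al. (1990) found a problem with general integer variables that no finite number of split cuts can solve. Basu et al. (2012) studied this phenomenon for intersection cuts, and Dash and Günlük (2013) extended it to multi-branch splits. Definition 1 extends the lattice cuts of Dash et al. (2020). From this line of work we take the idea of keeping a slightly improving point above the relative interior of a set of optimal solutions. Binary problems always have finite rank, so we combine that idea with a counting argument in the spirit of Haken (1985).

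## 3 Hard Instances of MCLS with Three Modules

Throughout Sections 3 and 4, $k$ is fixed and all constants may depend on it.

### 3.1 An integer core problem

A lattice simplex is *empty* if its only integer points are its vertices. We need one whose emptiness cannot be detected through $k$ linear forms.

**Lemma 1.** *There are a full-dimensional empty simplex $\Delta\subset\mathbb R^\nu$, with $\nu\ge1$, and a finite set $Y\subset\mathbb Z^\nu$ with the following property. For every linear map $A:\mathbb R^\nu\to\mathbb R^k$, some $a\in Y$ satisfies $Aa\in A(\operatorname{int}\Delta)$.*

*Proof.* See Appendix A. □

Next we make the vertices of $\Delta$ optimal for a problem with cumulative demand constraints. Given $v,D,c\in\mathbb Z^m$, define

$$W_j(u)=\sum_{i\le j}v_iu_i-D_j,\qquad z(u)=\max\{0,-W_1(u),\dots,-W_m(u)\},\qquad g(u)=c\cdot u+2z(u).$$

**Lemma 2.** *There are positive integers $m,\Gamma,R$, vectors $v,D,c\in\mathbb Z^m$ with $v>0$, and distinct points $u^0=0,u^1,\dots,u^\nu\in\mathbb Z^m$ of $\ell_1$-norm at most $R$ such that:*

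*(a) $g\ge2\Gamma$ on $\mathbb Z^m$, with equality at every $u^e$.*

*(b) $W_j(u^e)>0$ for all $j<m$ and all $e$. Moreover, $W_m(u^0)=-\Gamma$, and $W_m(u^e)=\Gamma$ for $e\ge1$.*

*(c) For every linear map $A:\mathbb R^m\to\mathbb R^k$ there are $u^*\in\mathbb Z^m$ with $\|u^*\|_1\le R$, and positive numbers $\lambda_e$ with sum 1, such that $Au^*=\sum_e\lambda_eAu^e$.*

*Proof.* See Appendix B. □

### 3.2 Embedding the core problem with three modules

We represent each $u_i$ by $2B$ binary choices, where $B\ge R$. Let $E=\kappa_0B$ for a sufficiently large integer constant $\kappa_0$, and set

$$N=2mB,\qquad L=2+\max_iv_i,\qquad M=E(N+2),\qquad (C_1,C_2,C_3)=(M,\ M+1,\ LM).$$

A *segment* consists of an opening period, then $N$ *cells* of $L$ periods each, and then a closing period. The first $2B$ cells have type 1, the next $2B$ have type 2, and so on. The instance $I(B,G)$ consists of $G$ consecutive segments with the following data.

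*Demands.* The opening and closing periods have demand $M$, and the last period of each cell has demand $LM$. For each type $j$, the demand of its first cell is lowered by 1. The demand of its last cell is increased by $1+v_jB+D_j-D_{j-1}$, where $D_0=0$. All other demands are zero.

*Setup costs.* A *pair* is a module in a period. Module 3 has zero setup cost in the opening and closing periods. In cell $b\in\{1,\dots,N\}$, of type $i$, the following pairs are available:

- $L$ *small* pairs, namely module 2 in the first $v_i$ periods and module 1 in the other $L-v_i$ periods, each at cost $E(N+1-b)$;
- one *large* pair, namely module 3 in the first period, at cost $LE(N+1-b)-c_i$.

Every other pair has a prohibitive setup cost, larger than the total cost of the plans described below.

*Other costs.* The holding cost is 2 in opening periods. All other holding costs and all production costs are zero.

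We may append periods without demand, or add further modules, at prohibitive setup cost. All data can be taken to be nonnegative integers of magnitude $O(T^3)$.

For $\xi\in\mathbb R^N$ define

$$U_i(\xi)=\sum_{b\text{ of type }i}\xi_b-B,\qquad z^\pm(\xi)=\tfrac12\big(\Gamma\pm W_m(U(\xi))\big).$$

The plan $\Phi(\xi)$ for one segment is as follows. In cell $b$, the small pairs have $y=\xi_b$ and the large pair has $y=1-\xi_b$. All of them produce $x=Cy$. Module 3 is set up in the opening and closing periods, where it produces $M+z^-(\xi)$ and $M-z^+(\xi)$, respectively. No other pair is used. The inventories follow from (1b), and the segment starts and ends with zero inventory. The map $\Phi$ is affine.

Let $\Omega_e=\{\xi\in\{0,1\}^N:U(\xi)=u^e\}$, and call these sets *layers*. Let $\Omega=\bigcup_e\Omega_e$.

Finally, let $w$ be the direction that moves one unit of production from the opening period to the closing period and lowers the inventories in between by one. It preserves $y$ and the balance equations, and it lowers the cost by 2. An inequality $f\ge0$ is *blocking* for the segment if $f$ strictly decreases along $w$.

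**Lemma 3.** *(a) Choosing a plan from $\Phi(\Omega)$ in every segment gives an optimal solution of $I(B,G)$.*

*(b) For every $\xi\in\{0,1\}^N$ and $0\le\varepsilon\le1$, the plan $\Phi(\xi)+\varepsilon w$ satisfies (1c).*

*(c) Every blocking inequality of $P$ is strict on all of $\Phi(\Omega_0)$ or on all of $\Phi(\Omega_1)$.*

*Proof.* See Appendix C. □

## 4 Lower Bounds for Branch-and-Cut

We use the following observation twice. Suppose a leaf contains a nonempty finite set $S$ of optimal solutions. Then, for each segment, *some blocking inequality of the leaf is tight on all of $S$*. Otherwise all blocking inequalities are strict at the barycenter of $S$. A small step along $w$ then gives a point of the leaf with cost below OPT.

### 4.1 The effect of a limited number of cuts

A *slice* is obtained as follows. Choose one segment, and fix plans from $\Phi(\Omega)$ in all the others. In the chosen segment, fix $B-B'$ coordinates of each type to 0 and another $B-B'$ to 1. Let $J_i$ be the set of the $2B'$ free coordinates of type $i$.

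Within a slice, we regard $\Phi$, $\Omega$ and the layers as defined on the free coordinates, and we write $f(\xi)$ for $f(\Phi(\xi))$. We call $B'$ *admissible* if $B'=20(k+1)\beta$ for a sufficiently large integer $\beta$.

**Lemma 4.** *There is a constant $\gamma_0>0$ such that the following holds in every slice with admissible $B'$. Starting from $P$, add finitely many inequalities one at a time. Suppose that each is either a $k$-dimensional cut for the current polytope, or a non-blocking inequality that holds on $\Phi(\Omega)$. If there are at most $2^{\gamma_0B'}$ cuts, then no blocking inequality, original or added, is tight both on more than half of $\Omega_0$ and at some point of every layer.*

*Proof.* All the inequalities hold on $\Phi(\Omega)$. Put $\kappa=4R(k+1)+1$, and assume $\beta\ge R+\kappa$.

**Step 1: A balanced solution.** Consider a cut $f\ge0$ with map $\Pi$. Let $f_b\in\mathbb R$ and $\pi_b\in\mathbb R^k$ be the coefficients of $\xi_b$ in $f(\xi)$ and in $\pi(\xi):=\Pi\Phi(\xi)$. A *test set* is a set of the form

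$$\{b\in J_i:(f_b,\pi_b)\in\mathcal H\},$$

where $\mathcal H\subseteq\mathbb R^{k+1}$ is a halfspace. Halfspaces in $\mathbb R^{k+1}$ have VC-dimension $k+2$. By the lemma of Sauer (1972), each cut has at most $m(2B'+1)^{k+2}$ test sets.

Call $\sigma\in\Omega_0$ *balanced* if its numbers of zeros and ones differ by at most $\beta$ on every test set of every cut. A uniformly random $\sigma\in\Omega_0$ places its $B'$ ones uniformly in each $J_i$. By the inequality of Hoeffding (1963) for sampling without replacement, a given test set violates the condition with probability at most

$$2\exp\big(-\beta^2/(2B')\big)=2\exp\big(-\beta/(40(k+1))\big).$$

For a sufficiently small constant $\gamma_0$, at least half of $\Omega_0$ is therefore balanced.

Fix a balanced $\sigma$. Call an inequality *spanning* if it is tight at $\sigma$ and at some point of every layer. It suffices to show that no blocking inequality is spanning.

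Suppose otherwise, and let $f\ge0$ be the first one. By Lemma 3(c) it is not an inequality of $P$. It is therefore a cut for the preceding polytope $Q$, with some map $\Pi$.

**Step 2: The cut has few exceptional coefficients.** Exchanging a zero and a one of the same type in $\sigma$ gives another point of $\Omega_0$, so the exchange cannot decrease $f$. Hence there is a number $\tau_i$ such that $f_b\ge\tau_i$ on the zeros of $\sigma$ in $J_i$, and $f_b\le\tau_i$ on its ones.

Call $b\in J_i$ *exceptional* if $f_b\ne\tau_i$. The test set $\{b\in J_i:f_b>\tau_i\}$ contains only zeros, and the test set $\{b\in J_i:f_b<\tau_i\}$ contains only ones. So each type has at most $2\beta$ exceptional coordinates. We have

$$f(\xi)=\tau\cdot U(\xi)+\sum_i\sum_{b\in J_i}(f_b-\tau_i)(\xi_b-\sigma_b),$$

and every term of the double sum is nonnegative for binary $\xi$.

Each layer can be reached from $\sigma$ by flipping non-exceptional coordinates, so $\tau\cdot u^e\ge0$ for all $e$. Since $f$ has a zero in each layer, $\tau\cdot u^e=0$ for all $e$. Thus $f$ vanishes on

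$$K=\operatorname{conv}\{\xi\in\Omega:\xi_b=\sigma_b\text{ for every exceptional }b\}.$$

**Step 3: A binary point whose image lies in $\pi(K)$.** For each type, start with its non-exceptional coordinates and remove $14\beta$ *groups* in succession. Each group consists of at most $k+1$ coordinates. Their vectors $\pi_b$ are chosen to form a simplex of maximum volume in the affine hull of the vectors that remain at that time.

Call the coordinates left at the end the *core*. In each type, the core contains at least $B'-2\beta-14(k+1)\beta\ge\beta$ zeros of $\sigma$, and at least that many ones. By Cramer's rule and maximality, a core vector is an affine combination of each group of its type, with coefficients in $[-1,1]$.

Choose a core coordinate $b_i$ of each type. Apply Lemma 2(c) to the map $Au=\sum_iu_i\pi_{b_i}$ to obtain $u^*$. By flipping at most $R$ core coordinates of $\sigma$, we obtain a binary $\xi^*$ with $U(\xi^*)=u^*$. This point need not belong to $\Omega$.

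Let $\Omega'$ consist of the points of $\Omega$ that agree with $\sigma$ outside the core. Then $\sigma\in\Omega'\subseteq K$, and $\Omega'$ meets every layer.

*Claim.* If $\theta\in\mathbb R^k$ satisfies $\theta\cdot\pi(\xi)\le\theta\cdot\pi(\xi^*)$ for all $\xi\in K$, then equality holds for all $\xi\in\Omega'$.

To prove the claim, put $\alpha_b=\theta\cdot\pi_b$ and $\ell_i=\alpha_{b_i}$. By the choice of $u^*$,

$$\ell\cdot u^*=\sum_e\lambda_e\,\ell\cdot u^e.\tag{2}$$

Let $\mu_i$ be a median of the $\alpha_b$ with $b\in J_i$. Let $\rho$ be the largest value of $|\alpha_b-\mu_i|$ over all types $i$ and all core coordinates $b\in J_i$. If $\xi$ arises from $\sigma$ by at most $R$ core flips, then

$$\big|\theta\cdot(\pi(\xi)-\pi(\sigma))-\ell\cdot U(\xi)\big|\le2\rho R.\tag{3}$$

Suppose that $\rho>0$, and that it is attained in type $i$. By the affine representation above, every group of that type contains a coordinate with $|\alpha_b-\mu_i|\ge\rho/(k+1)$. At least $7\beta$ of these lie on the same side of $\mu_i$. Also, at least $B'$ coordinates lie weakly on the other side.

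Hence there are test sets $H^+,H^-\subseteq J_i$, each of size at least $7\beta$, such that

$$\alpha_b-\alpha_{b'}\ge\rho/(k+1)\qquad\text{for all }b\in H^+,\ b'\in H^-.$$

By balance, $H^+$ contains at least $3\beta$ zeros, of which at least $\beta$ are not exceptional. Similarly, $H^-$ contains at least $\beta$ non-exceptional ones.

By (2), some $e$ has $\ell\cdot u^e\ge\ell\cdot u^*$. Move from $\sigma$ to $\Omega_e$ by at most $R$ core flips. Then flip $\kappa$ non-exceptional zeros of $H^+$ and $\kappa$ non-exceptional ones of $H^-$ that have not yet been flipped. The resulting point $\xi$ lies in $K$, and (3) gives

$$\theta\cdot(\pi(\xi)-\pi(\xi^*))\ge-4\rho R+\frac{\kappa\rho}{k+1}>0.$$

This contradicts the hypothesis of the claim, so $\rho=0$.

Consequently $\theta\cdot(\pi(\xi)-\pi(\sigma))=\ell\cdot U(\xi)$ on $\Omega'\cup\{\xi^*\}$. The hypothesis now gives $\ell\cdot u^e\le\ell\cdot u^*$ for every $e$. Since all $\lambda_e$ are positive, (2) forces equality for every $e$. This proves the claim.

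**Step 4: The cut is not valid.** By the claim, $\pi(\xi^*)$ cannot be strictly separated from $\pi(K)$. So it lies in the relative interior of some face $F$ of $\pi(K)$. Apply the claim to a vector $\theta$ that exposes $F$, with $\theta=0$ if $F=\pi(K)$. It follows that $K'=K\cap\pi^{-1}(F)$ contains $\Omega'$.

Affine maps send relative interiors onto relative interiors. Hence some $\xi'$ in the relative interior of $K'$ has $\pi(\xi')=\pi(\xi^*)$.

A blocking inequality of $Q$ that was tight at $\xi'$ would be tight on $K'\supseteq\Omega'$, and would thus be spanning. By the choice of $f$, there is no such inequality. Therefore $\Phi(\xi')+\varepsilon w\in Q$ for small $\varepsilon>0$.

The image of this point under $\Pi$ equals that of $\Phi(\xi^*)+\varepsilon w$, which lies in $\Pi(X)$ by Lemma 3(b). Definition 1 therefore requires the point to satisfy the cut. But $f(\xi')=0$ and $f$ is blocking, so the point violates it. This contradiction proves the lemma. □

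### 4.2 Branching with bounded support

**Theorem 1.** *For every $k\ge1$ there is $\gamma>0$ such that, for every sufficiently large $T$, some MCLS instance with three modules, $T$ periods, zero production costs and integer data of magnitude $O(T^3)$ has the following property. For every $r\ge1$, every proof with $k$-dimensional cuts and support $r$ has more than $2^{\gamma T/r}$ leaves, or more than $2^{\gamma T}$ cuts on a single root-to-leaf path.*

*Proof.* Let $B'$ be the largest admissible number for which $I(2B',1)$ has at most $T$ periods, and pad this instance to $T$ periods. Then $B'=\Theta(T)$. Suppose a proof has at most $2^{B'/r}$ leaves and at most $2^{\gamma_0B'}$ cuts on each path.

We descend the tree by a halving argument, as in Pudlák and Impagliazzo (2000). We maintain a subcube of $\{0,1\}^N$ on which $\Phi(\xi)$ satisfies all branching constraints met so far. At a branching node, consider a child with the most leaves below it.

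- If its constraints hold on the whole subcube, move to that child.
- Otherwise some $\xi$ in the subcube satisfies the constraints of another child, which has at most half of the leaves. Each setup variable of $\Phi$ depends on at most one coordinate. Fix the at most $r$ relevant coordinates as in $\xi$, and move to this child.

The second case occurs at most $B'/r$ times. We thus reach a leaf having fixed at most $B'$ coordinates. Fix further coordinates until each type has $B'$ fixed zeros and $B'$ fixed ones.

This gives a slice whose plans $\Phi(\Omega)$ all lie in the leaf. The branching constraints on the path involve only $y$, so they are not blocking. By Lemma 4, no blocking inequality of the leaf is tight on all of $\Phi(\Omega)$. This contradicts the observation at the start of this section. □

**Remark 2.** Lemma 4 does not count non-blocking inequalities. Theorem 1 therefore remains true if the proof may add, free of charge, the cutoff "cost $\le$ OPT" and any valid inequalities that involve only the setup variables.

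### 4.3 Arbitrary branching with global cuts

**Theorem 2.** *For every $k\ge1$ there is $\gamma>0$ such that, for all integers $T$ and $1\le\Lambda\le\gamma T$, some MCLS instance with three modules, $T$ periods, zero production costs and integer data of magnitude $O(T^3)$ has the following property. Every proof, of any support, whose cuts are global, $k$-dimensional and at most $2^\Lambda$ in number has at least $2^{\gamma T/\Lambda}$ leaves.*

*Proof.* Let $B=B'$ be the least admissible number with $\gamma_0B'\ge\Lambda$. Use $I(B,G)$ with as many segments as fit into $T$ periods. For small $\gamma$ we have $G=\Theta(T/\Lambda)$.

Give $\Omega$ the distribution that picks a uniform layer and then a uniform point of that layer. Give $\Omega^G$ the product distribution. Every point of $\Omega^G$ defines an optimal solution, which lies in some leaf.

Let $S\subseteq\Omega^G$ be the set of points in one leaf, and suppose that $\bar\xi\in S$. Fix a segment $j$. Some inequality $f\ge0$ that is blocking for this segment is tight on $S$. It is an inequality of $P$ or a global cut, so it holds on all of $\Omega^G$.

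For $\xi\in S$, exchange the $j$th components of $\xi$ and $\bar\xi$. The values of $f$ at the two resulting points are nonnegative and sum to zero, so both vanish. Hence, in the slice that fixes the other segments as in $\bar\xi$, the function $f$ vanishes on the projection $S_j$ of $S$ onto segment $j$.

By Lemma 4, $S_j$ misses a layer or contains at most half of $\Omega_0$. Its probability is thus at most $1-\frac1{2(\nu+1)}$. Since $S\subseteq S_1\times\dots\times S_G$, the number of leaves is at least $\big(1-\frac1{2(\nu+1)}\big)^{-G}$. □

Taking $\Lambda=\lceil\sqrt T\rceil$ and $\Lambda=\Theta(\log T)$ gives the two bounds in contribution (ii).

## 5 A Nearly Matching Upper Bound

We divide the horizon into windows, branch until the cost separates over the windows, and then treat each window by cuts. The last step uses a standard form of sequential convexification (see Balas et al. 1993).

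**Lemma 5.** *Let $Q\subseteq P$ be a polytope. Suppose $f\ge0$ holds at all points of $Q$ at which $\ell$ specified setup variables are binary. Then $f\ge0$ can be derived with fewer than $2^\ell$ lift-and-project cuts.*

*Proof.* For a binary assignment $\sigma$ to an initial part of these variables, let $\operatorname{dist}_\sigma(y)$ be the $\ell_1$-distance from $\sigma$ on that part. This function is affine on $P$.

For large $M'$, the inequality $f+M'\operatorname{dist}_\sigma\ge0$ holds at every vertex of $Q$ whenever $\sigma$ is a complete assignment. For a shorter $\sigma$, the same inequality follows from those of its two extensions by the disjunction on the next variable. The empty assignment gives $f\ge0$. □

**Theorem 3.** *Fix $n$, and let $1\le H\le T$ be an integer. Every MCLS instance with nonnegative linear costs and integer capacities has a proof of size $2^{O(H+(T/H)\log^2T)}$ that uses only split branching of support $nH$ and lift-and-project cuts.*

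*Proof.* **Step 1: The cost of a setup vector.** Index the pairs by $e=1,\dots,nT$, and let pair $e$ have period $t(e)$ and capacity $C(e)$. Eliminating the inventories gives pair $e$ the unit cost $\bar p_e=p_e+\sum_{t\ge t(e)}h_t$. Number the pairs in nondecreasing order of $\bar p_e$, and put $\delta_j=\bar p_j-\bar p_{j-1}\ge0$ with $\bar p_0=0$. On $P$,

$$\text{cost}=q\cdot y+\sum_{j=1}^{nT}\delta_j\sum_{e\ge j}x_e+\text{constant}.\tag{4}$$

For $1\le j\le nT+1$ and $0\le l\le T$, every point of $P$ satisfies

$$\sum_{e\ge j}x_e\ \ge\ \phi_j(l,y):=\sum_{t\le l}d_t-\sum_{e<j,\ t(e)\le l}C(e)y_e.\tag{5}$$

By the max-flow min-cut theorem, $\max_l\phi_j(l,y)$ is the least unmet demand when only the pairs $e<j$ are used. Thus $y$ is feasible exactly when this maximum is zero for $j=nT+1$.

For a feasible $y$, introduce the pairs in order and augment to a maximum flow after each. Augmentation does not change the outputs of earlier pairs. The resulting plan therefore satisfies

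$$\sum_{e\ge j}x_e=\max_l\phi_j(l,y)\qquad\text{for all }j.\tag{6}$$

Choose $0=t_0<\dots<t_J=T$ with $J=\lceil T/H\rceil$ and $t_i-t_{i-1}\le H$. Window $i$ has the indices $l\in[t_{i-1},t_i]$ and the setup variables $y^{(i)}$ of periods $t_{i-1}+1,\dots,t_i$. For these indices $l$, the function

$$\psi_{ij}(l,y)=\phi_j(l,y)-\phi_j(t_{i-1},y)$$

depends only on $y^{(i)}$.

Let $i(j)$ be the first window that contains a maximizer of $\phi_j(\cdot,y)$. Since $\phi_{j+1}-\phi_j$ is nonincreasing in $l$, the index $i(j)$ is nonincreasing in $j$.

**Step 2: Branching.** The *report* of window $i$ for $j$ consists of the two numbers $\psi_{ij}(t_i,y)$ and $\max_l\psi_{ij}(l,y)$. Each $\psi_{ij}(l,\cdot)$ is a constant plus an integer linear form, and it takes at most $(H+1)^n$ values on binary vectors.

To determine the maximum, list all combinations of an index $l$ and a possible value $a$ in nonincreasing order of $a$. Branch successively on

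$$\psi_{ij}(l,y)\ge a\quad\text{or}\quad\psi_{ij}(l,y)\le a-1,$$

stopping when the first alternative is taken. The branch that never takes it is empty. The other number is determined in the same way. Thus a report has $(H+1)^{O(n)}$ outcomes.

First obtain all reports for $j=nT+1$. If they show infeasibility, then the branching constraints contradict (5), and the node is empty.

Otherwise we determine all $i(j)$ by the divide-and-conquer method familiar from parametric minimum cuts. Suppose it is known that $i(j)\in[i_1,i_2]$ on an interval of indices $j$, where $i_1<i_2$. Obtain the reports of these windows for the median index $j$. They determine $i(j)$. Recurse with $[i(j),i_2]$ for the smaller indices and with $[i_1,i(j)]$ for the larger ones.

A call uses at most $2(i_2-i_1)$ reports, so each recursion level uses at most $2J$. In total there are $O(J\log T)$ reports on a path, and hence $2^{O(J\log^2T)}$ nodes.

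**Step 3: Cuts.** Consider a resulting nonempty leaf. Each branching constraint involves only one window. The binary vectors satisfying these constraints therefore form a product $Y_1\times\dots\times Y_J$. If some $Y_i$ is empty, Lemma 5 derives $-1\ge0$.

Otherwise, all vectors in the product are feasible and have the same indices $i(j)$. Define

$$Z_i=\sum_{j:\,i(j)=i}\delta_j\Big(\sum_{e\ge j}x_e-\phi_j(t_{i-1},y)\Big),\qquad \chi_i(y^{(i)})=\sum_{j:\,i(j)=i}\delta_j\max_l\psi_{ij}(l,y).$$

By (4), the cost equals $\sum_i\big(Z_i+A_i(y^{(i)})\big)$ for some affine functions $A_i$. By (5), $Z_i\ge\chi_i$ on $P$.

Let $\zeta_i$ be the minimum of $\chi_i+A_i$ over $Y_i$. Lemma 5 derives $Z_i+A_i\ge\zeta_i$ with fewer than $2^{nH}$ cuts.

Finally, combine minimizers from all the windows. By (6), they extend to a feasible plan of cost $\sum_i\zeta_i$. Hence $\sum_i\zeta_i\ge\mathrm{OPT}$, and the $J$ derived inequalities imply that the cost is at least OPT on the leaf. □

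**Corollary 1.** *Fix $n\ge3$ and $k\ge1$. Over MCLS instances with nonnegative linear costs and integer capacities, the worst-case size of a smallest proof with $k$-dimensional cuts is $2^{\Theta(T)}$ under variable branching. For support $1\le r\le\sqrt T$, it lies between $2^{\Omega(T/r)}$ and $2^{O((T/r)\log^2T)}$. For unrestricted splits, it is at most $2^{O(\sqrt T\log T)}$.*

*Proof.* The lower bounds follow from Theorem 1. For $r<n$, use complete enumeration. For $r\ge n$, apply Theorem 3 with $H=\lfloor r/n\rfloor$. For the last statement, take $H=\Theta(\sqrt T\log T)$. □

## 6 Conclusion

We proved that exact branch-and-cut on the standard formulation of three-module lot-sizing needs exponential size in the worst case, when it uses variable branching and cuts from a fixed number of rows. DP solves the same instances in polynomial time. For disjunctions on at most $\sqrt T$ variables and integer capacities, we determined the exponent up to a polylogarithmic factor. For unrestricted disjunctions, we proved a bound of $2^{\Omega(\sqrt T)}$ when the cuts are global.

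Two cases remain unresolved here. One is MCLS with two modules. The other is the combination of unrestricted disjunctions with cuts that use the branching constraints.

## References

Anonymous (n.d.) Multi-module capacitated lot-sizing problem, and its generalizations with two-echelons and piecewise concave production costs. Preprint, Optimization Online.

Balas E, Ceria S, Cornuéjols G (1993) A lift-and-project cutting plane algorithm for mixed 0–1 programs. *Mathematical Programming* 58.

Bansal M, Kianfar K (2015) n-step cycle inequalities: facets for continuous multi-mixing set and strong cuts for multi-module capacitated lot-sizing problem. *Mathematical Programming* 154.

Barany I, Van Roy T, Wolsey LA (1984) Uncapacitated lot-sizing: the convex hull of solutions. *Mathematical Programming Study* 22.

Basu A, Conforti M, Di Summa M, Jiang H (2022) Complexity of branch-and-bound and cutting planes in mixed-integer optimization II. *Combinatorica* 42.

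Basu A, Cornuéjols G, Margot F (2012) Intersection cuts with infinite split rank. *Mathematics of Operations Research* 37.

Cook W, Kannan R, Schrijver A (1990) Chvátal closures for mixed integer programming problems. *Mathematical Programming* 47.

Dadush D, Tiwari S (2020) On the complexity of branching proofs. *Computational Complexity Conference*.

Dash S (2005) Exponential lower bounds on the lengths of some classes of branch-and-cut proofs. *Mathematics of Operations Research* 30.

Dash S (2010) On the complexity of cutting-plane proofs using split cuts. *Operations Research Letters* 38.

Dash S, Dubey Y (2024) On polytopes with linear rank with respect to generalizations of the split closure. *Discrete Optimization* 51.

Dash S, Günlük O (2009) On mixing inequalities: rank, closure, and cutting-plane proofs. *SIAM Journal on Optimization* 20.

Dash S, Günlük O (2013) On t-branch split cuts for mixed-integer programs. *Mathematical Programming* 141.

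Dash S, Günlük O, Morán DA (2020) Lattice closures of polyhedra. *Mathematical Programming* 181.

Dey SS, Shah P (2022) Lower bound on size of branch-and-bound trees for solving lot-sizing problem. *Operations Research Letters* 50.

Florian M, Klein M (1971) Deterministic production planning with concave costs and capacity constraints. *Management Science* 18.

Gläser M, Pfetsch ME (2024) Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. *Symposium on Discrete Algorithms*.

Günlük O, Pochet Y (2001) Mixing mixed-integer inequalities. *Mathematical Programming* 90.

Haken A (1985) The intractability of resolution. *Theoretical Computer Science* 39.

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.

Jeroslow RG (1974) Trivial integer programs unsolvable by branch-and-bound. *Mathematical Programming* 6.

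Kannan R, Lovász L (1988) Covering minima and lattice-point-free convex bodies. *Annals of Mathematics* 128.

Kantor JM (1999) On the width of lattice-free simplices. *Compositio Mathematica* 118.

Mehiri EM, Absi N, Suzanne E (2026) Grid theory and polynomiality in dynamic lot-sizing. arXiv:2610.03559.

Papadopoulos K (2026) Monge matrix searching for lot sizing with piecewise-concave production costs. arXiv:2610.03277.

Pochet Y, Wolsey LA (1994) Polyhedra for lot-sizing with Wagner–Whitin costs. *Mathematical Programming* 67.

Pudlák P (1997) Lower bounds for resolution and cutting plane proofs and monotone computations. *Journal of Symbolic Logic* 62.

Pudlák P, Impagliazzo R (2000) A lower bound for DLL algorithms for k-SAT. *Symposium on Discrete Algorithms*.

Sanjeevi S, Kianfar K (2012) Mixed n-step MIR inequalities: facets for the n-mixing set. *Discrete Optimization* 9.

Sauer N (1972) On the density of families of sets. *Journal of Combinatorial Theory A* 13.

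Sebő A (1999) An introduction to empty lattice simplices. *Integer Programming and Combinatorial Optimization*.

## Appendices

### A Proof of Lemma 1

The *lattice width* of a convex body is the least length of its image under a nonzero integer linear form. We use three known facts.

- *Flatness* (Khinchine; see Kannan and Lovász 1988). There is $w_k$ such that every convex body in $\mathbb R^{k'}$, $1\le k'\le k$, without interior integer points has lattice width at most $w_k$.
- *Wide simplices* (Kantor 1999, Sebő 1999). As the dimension varies, full-dimensional empty simplices have unbounded lattice width.
- *Kronecker's theorem.* For a subspace $V\subseteq\mathbb R^\nu$, the closure of $\mathbb Z^\nu+V$ consists of the points at which every form in $\mathbb Z^\nu\cap V^\perp$ is integral.

Choose an empty simplex $\Delta\subset\mathbb R^\nu$ of width greater than $w_k$. Then $\nu>k$. Let $V$ be a subspace of dimension $\nu-k$. Let the rows of $\Psi$ form a basis of $\mathbb Z^\nu\cap V^\perp$, and let $k'\le k$ be their number.

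If $k'\ge1$, then $\Psi(\Delta)$ has width greater than $w_k$, so $\Psi(\operatorname{int}\Delta)$ contains an integer point. If $k'=0$, then $\mathbb Z^\nu+V$ is dense. In both cases the open set $\operatorname{int}\Delta$ meets the closure of $\mathbb Z^\nu+V$. It therefore meets $a+V$ for some $a\in\mathbb Z^\nu$.

For fixed $a$, this condition is open in $V$. By compactness of the Grassmannian, a finite set $Y$ of points $a$ serves for all $V$. Given $A$, choose $V\subseteq\ker A$. □

### B Proof of Lemma 2

Translate $\Delta$ and $Y$ by an integer vector so that $\Delta\subseteq\mathbb R^\nu_+$. Define an injective affine map $\iota:\mathbb R^\nu\to\mathbb R^{m-1}$ with integer coefficients as follows. The vector $\iota(a)$ lists the coordinates of $a$, the slacks of integer facet inequalities of $\Delta$, and one further entry that makes the sum of all entries equal to $\Sigma$. Choose the positive integer $\Sigma$ so large that this last entry is nonnegative on $\Delta$.

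Since $\Delta$ is empty, the only nonnegative integer points in the image of $\iota$ are the images $V^0,\dots,V^\nu$ of its vertices.

Take a rational affine function that equals $-1$ at $V^0$ and $1$ at the other $V^e$. There are finitely many other points $V\in\mathbb Z_+^{m-1}$ with coordinate sum at most $\Sigma$. Some rational affine function vanishes on the image of $\iota$ and at none of these points. Adding a large multiple of it to the first function gives a rational affine function $\omega$ with the same values at the $V^e$ and with

$$|\omega(V)|+\sum_{j<m}V_j\ge\Sigma+1\qquad\text{for all }V\in\mathbb Z^{m-1}_+.\tag{7}$$

Make the unimodular change of variables

$$V_j=V^0_j+u_1+\dots+u_j\quad(j<m),\qquad V_m=u_1+\dots+u_m.$$

Let $u^e$ correspond to $(V^e,0)$, so that $u^0=0$. The points $u^e$ are the images of the vertices of $\Delta$ under an affine map with integer coefficients. Part (c) follows by applying Lemma 1 to the linear part of the composition of $A$ with this map. Here $R$ is chosen to bound the norms of the $u^e$ and of the images of $Y$.

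Choose an integer $\Gamma\ge1$ that clears the denominators of $\omega$, and write $\Gamma\omega=\sum_i\epsilon_iu_i-\Gamma$. For a large integer $K$, put

$$v_i=2K+\epsilon_i,\qquad c_i=v_i+\Gamma(m-i),\qquad D_j=-2KV_j^0-K\ \ (j<m),\qquad D_m=\Gamma.$$

Then

$$W_j=2KV_j+K+\sum_{i\le j}\epsilon_iu_i\quad(j<m),\qquad W_m=2KV_m+\Gamma\omega.$$

For large $K$ we have $v>0$, and (b) holds. Moreover,

$$g-2\Gamma=(2z+W_m)-\Gamma\Big(\Sigma+1-\sum_{j<m}V_j\Big),\tag{8}$$

which vanishes at every $u^e$. It remains to show that (8) is nonnegative on $\mathbb Z^m$. Note that $2z+W_m\ge\max\{z,|W_m|\}$. We may therefore assume that $\sum_{j<m}V_j\le\Sigma$. Put

$$\alpha=\max\{|V_m|,-V_1,\dots,-V_{m-1}\}.$$

If $\alpha=0$, then $2z+W_m\ge\Gamma|\omega|$, and (7) applies.

If $\alpha\ge1$, then $|V_j|\le(\Sigma+m)\alpha$ for all $j$. Hence the sums $\sum_{i\le j}\epsilon_iu_i$, the number $\Gamma\omega$ and the last term of (8) are all at most $K_0\alpha$ in absolute value, where $K_0$ does not depend on $K$. Using an index that attains $\alpha$, we get $\max\{z,|W_m|\}\ge(K-K_0)\alpha$. Thus $K\ge2K_0$ suffices. □

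### C Proof of Lemma 3

We choose $\kappa_0$ so large that the following hold:

- $|c_i|\le E$ for all $i$;
- for all binary $\xi$, both $|c\cdot U(\xi)|+2\Gamma$ and $|z^\pm(\xi)|$ are at most $E$;
- $LN$ plus the sum of the absolute demand adjustments in a segment is at most $E$.

Since $M\ge2E$ and $L\ge3$, the opening and closing production of $\Phi(\xi)+\varepsilon w$ lies in $[0,C_3]$. This proves (b).

*Feasibility and part (c).* Let $\xi\in\Omega$. By Lemma 2(b), $z^-(\xi)=z(U(\xi))$. A cell $b$ of type $j$ produces $LM+v_j\xi_b$, of which at least $M$ units are produced in its first period. With $W_0=0$, the inventory is therefore:

- $z^-$ after the opening period;
- at least $z^-+W_{j-1}+1>0$ after a cell of type $j$ other than the last one;
- $z^-+W_j$ after the last cell of type $j$, which is positive for $j<m$ and equals $z^+$ for $j=m$;
- positive in every period of a cell before its last period.

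So $\Phi(\xi)$ is feasible. The blocking inequalities of $P$ are these inventory bounds, the lower bound on opening production and the capacity bound on closing production. Only $z^-\ge0$ and $z^+\ge0$ can be tight. The first is strict on $\Omega_0$ and the second on $\Omega_1$. This proves (c).

*Optimality.* A plan that uses a prohibitive pair costs more than the plans in (a). Consider any other feasible plan, and restrict attention to one segment.

Let $z'\ge0$ be its inventory after the opening period. Let $1-\xi_b$ be the setup variable of the large pair in cell $b$. Let $n_b$ be the number of small pairs set up in that cell plus $L(1-\xi_b)$, and put $\eta_b=\sum_{b'\le b}(n_{b'}-L)$. Up to a constant independent of the plan, the segment costs

$$E\sum_b\eta_b+c\cdot U(\xi)+2z'.\tag{9}$$

On $\Phi(\Omega)$, expression (9) equals $2\Gamma$. We show that it is never smaller. Meeting the demand through cell $b$ requires $z'\ge-M\eta_b-E$. There are three cases.

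1. Suppose $\alpha=\max_b(-\eta_b)\ge1$. Then (9) is at least
$$-EN\alpha+c\cdot U+2(M\alpha-E)\ \ge\ 2E+c\cdot U\ \ge\ 2\Gamma.$$

2. Suppose all $\eta_b\ge0$ and one of them is positive. Then (9) is at least $E+c\cdot U\ge2\Gamma$.

3. Suppose all $\eta_b=0$. Then each cell sets up either its large pair alone or all of its small pairs alone. Meeting the demand through type $j$ requires $z'+W_j(U)\ge0$. Hence $z'\ge z(U)$, and (9) is at least $g(U)\ge2\Gamma$ by Lemma 2(a).

Summing over the segments proves (a). □
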